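\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{MapReduce on Realistic Machines\\ with Less Bottleneck Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a MapReduce step with total work $w$, bottleneck work $\hat w$, data volume $m$ and maximum object size $\hat m$, and let $k=m/p+\hat m$. Sanders gave the bounds $\Theta(w/p+\hat w+\log p)$ for its expected time on $p$ processors and $\Theta(k+\log p)$ for the expected maximum number of words that a processor communicates. We show that the second bound is not tight. On a synchronous message-passing machine with a truly random hash function, we keep the time bound and obtain volume
$O\bigl(k+\min\{k\sqrt{\log p},\ \log p/\log(2+\frac{\log p}{k})\}\bigr)$,
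in expectation and with high probability. This is $o(\log p)$ whenever $k=o(\log p)$, and $O(\sqrt{\log p})$ for constant $k$. If processors may discard messages unread and pay only for what they send and read, we obtain the optimal volume $O(k)$ for all $k$. Without discarding, we achieve $O(k)$ deterministically when $m\ge p^{1+\varepsilon}$ and keys are strings of polynomially bounded integers.
\end{abstract}

\section{Introduction}

A MapReduce step \cite{DG} applies a user function $\mu$ to each element of a multiset $A$, which yields a multiset $B$ of key--value pairs. \emph{Shuffling} turns $B$ into a set $C$ with one element $(x,X)$ for each key $x$, where $X$ is the multiset of values emitted with $x$. A second user function $\rho$ is applied to each element of $C$ and yields the output $D$.

Sanders \cite{San} refined the MRC model \cite{KSV} of such computations by four parameters. The calls of $\mu$ and $\rho$ take time $w$ in total and at most $\hat w$ each. The collections $A,B,C,D$ occupy $m$ words in total, and a call consumes or produces at most $\hat m$ words. Throughout we write
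\[ k=m/p+\hat m . \]
The main theorem of \cite{San} executes a step on $p$ processing elements (PEs) with expected local work $O(w/p+\hat w+\log p)$ and expected bottleneck communication volume $O(k+\log p)$, and it states that both bounds are tight. Local work includes waiting, so we call it \emph{time}. The bottleneck communication volume, or just \emph{volume}, is the largest number of words communicated by one PE.

The reason given in \cite{San} for the term $\log p$ is that the PEs have to synchronize. But a synchronization along a binary tree costs each PE only $O(1)$ words, although it takes logarithmic time. So the argument does not apply to the volume. We show that the volume bound can in fact be beaten on all inputs with $k=o(\log p)$, which is the whole range in which the logarithm dominates.

\paragraph{The machine.}
We use the following concrete distributed-memory machine. The PEs are synchronous word RAMs with multiplication and division, and words have $W\ge\log(p+w)$ bits. In one step a PE executes an instruction, sends a message of $O(1)$ words to any PE, or reads a message from its mailbox if there is one. A message arrives in the next step, and simultaneous arrivals are ordered arbitrarily. Every message counts towards the volume of both its sender and its addressee. The program may contain the wiring of sorting networks, which depends only on $p$.

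We also consider a variant in which a PE can empty its mailbox in one step without reading it. The senders are not notified. For this variant we define the \emph{accepted volume} as the largest number of words that a PE sends or reads.

As in \cite{San}, randomized algorithms may use truly random hash functions, and calls of $\mu$ and $\rho$ may be suspended or repeated with the same result. Hashing a key takes time linear in its length. Each element, key and value occupies at least one word. A call takes at least as many steps as it consumes and produces words, so $k\le w/p+\hat w$. The algorithms are not told $w$, $\hat w$, $m$ or $\hat m$.

\begin{theorem}\label{thm:main}
Suppose that every PE holds $O(k)$ words of $A$. On the machine above, the MapReduce step can be executed in time $O(w/p+\hat w+\log p)$ with any one of the following guarantees.
\begin{itemize}
\item[(a)] The volume is
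\[ O\left(k+\min\left\{k\sqrt{\log p},\ \frac{\log p}{\log\bigl(2+(\log p)/k\bigr)}\right\}\right). \]
\item[(b)] If PEs may discard messages, the accepted volume is $O(k)$. This is optimal.
\item[(c)] If $m\ge p^{1+\varepsilon}$ and all words of all keys are integers in $[0,m^a]$, for fixed constants $\varepsilon,a>0$, the algorithm is deterministic and the volume is $O(k)$.
\end{itemize}
In (a) and (b) the output is always correct, and the bounds hold in expectation and with probability at least $1-p^{-c}$ for any fixed $c$. In (c) they hold in the worst case. At the end every PE holds $O(\sum_{y\in D}|y|/p+\max_{y\in D}|y|)=O(k)$ words of $D$.
\end{theorem}

Parts (a) and (c) use the same cost measure as \cite{San}. The bound in (a) is always $O(k+\log p)$, and it is $o(\log p)$ whenever $k=o(\log p)$. For example, it is $O(\sqrt{\log p})$ for constant $k$ and $O(\log p/\log\log p)$ for $k\le\log^{0.99}p$. Part (b) shows that the remaining excess over $k$ comes entirely from messages that their addressee does not need to read. We do not know whether (a) is optimal for $k=o(\log p)$. The postcondition allows steps to be chained, as in \cite{San}.

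Section~\ref{s:related} reviews earlier work, and Section~\ref{s:lb} proves the lower bound for (b). Section~\ref{s:tools} collects communication primitives. Section~\ref{s:jobs} replaces work stealing by a deterministic scheduler whose volume has no additive term. Section~\ref{s:shuffle} gives the shuffling algorithms, and Section~\ref{s:post} balances the outputs and completes the proof.

\section{Related Work}\label{s:related}

We know of no earlier improvement of the bounds in \cite{San}. Hespe et al.\ \cite{HHMS} study the separate issue of fault tolerance. Goodrich et al.\ \cite{GSZ} simulate in the opposite direction, running BSP and PRAM algorithms on MapReduce. From \cite{San} we take the overall plan of scheduling, shuffling and remapping, the assignment of keys to PEs by prefix sums, and the remapping method.

Cole and Vishkin \cite{CV} introduced expanders for the deterministic scheduling of tasks of unknown duration. Their PRAM algorithm handles tasks of at most logarithmic duration and rebalances continually. We use expanders for the same purpose, but we allow arbitrary durations and sizes, and the communication of a PE must not grow with the running time.

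The core of shuffling is known as semisorting. In shared memory, Gu et al.\ \cite{GSSB} solve it with linear expected work, and Hutton and Melrod \cite{HM} with linear work with high probability. Like them, we hash keys to buckets of polylogarithmic size. Their results do not bound the traffic at an individual PE.

The factor $\sqrt{\log p}$ in (a) comes from packing short keys into words, a technique from exclusive-write integer sorting due to Albers and Hagerup \cite{AH} and Han and Shen \cite{HS}. The latter sort $n$ integers in time $O(\log n)$ with $O(n\sqrt{\log n})$ operations in total. We need such a saving at every single PE. Dropping excess messages is a feature of the node-capacitated clique \cite{NCC}, and retrying rejected requests is standard in parallel balls-into-bins algorithms; see, e.g., \cite{LW}.

\section{Lower Bounds}\label{s:lb}

The lower bound $\Omega(k)$ on the volume appears in \cite{San}. A counting argument shows that it survives discarding.

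\begin{proposition}\label{prop:lb}
For $p\ge2$ and $N,r\ge1$ there is a distribution of inputs with $m=\Theta(Nr)$, $\hat m=\Theta(r)$ and $O(k)$ words per PE that has the following property. If an algorithm, with probability at least $1/2$, finishes correctly in time $2^{O(W)}$ with accepted volume at most $V$, then $V+1=\Omega(k)$.
\end{proposition}

\begin{proof}
There are $N$ keys. Key $i$ has two values of $r$ uniformly random words each, stored on PEs $2i\bmod p$ and $(2i+1)\bmod p$. The function $\mu$ is the identity, and $\rho$ outputs the key and both values as one element. Some PE ends with at least $\lceil N/p\rceil$ output elements, and each contains a value that this PE did not hold initially.

Fix the random choices of the algorithm and the input of one PE. Its output is then determined by the times and contents of the messages it reads, for which there are $2^{O(W(V+1))}$ possibilities. For each possibility, the probability that it yields $\lceil N/p\rceil$ correct elements is at most $2^{-Wr\lceil N/p\rceil}$. A union bound over these possibilities and the $p\le2^W$ PEs gives $V+1=\Omega(r\lceil N/p\rceil)=\Omega(k)$.
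\end{proof}

\section{Using Scans and Sorting Networks}\label{s:tools}

We may assume that $p$ is a power of four and exceeds any given constant, since a PE can emulate a constant number of others. Logarithms are binary. Let
\[ L=\log p, \]
and let $s$ and $g$ be the powers of two with $\sqrt L\le s<2\sqrt L$ and $L^3\le g<2L^3$. ``With high probability'' (whp) means with probability $1-O(p^{-c})$ for an arbitrary fixed $c$. We use the Chernoff bound in the form
\begin{equation}\label{eq:ch}
\Pr[X\ge z]\le(e\,\mathrm E[X]/z)^{z/M}\qquad(z\ge \mathrm E[X]),
\end{equation}
for a sum $X$ of independent variables with values in $[0,M]$.

A \emph{scan} is a broadcast, reduction, barrier or (segmented) prefix computation. On $n$ consecutive PEs with $H$ items each, a scan takes time $O(H+\log n)$ and volume $O(1)$: use a binary tree in which each PE is one leaf and at most one inner node. An \emph{exchange} in which each PE sends and receives at most $H$ words takes time and volume $O(H)$. If no bound $H$ is known in advance, barriers detect its end in additional time $O(L)$.

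A \emph{record} has $O(1)$ words. We store records in distributed arrays, with $H$ consecutive slots on each PE. Empty slots compare larger than all records.

\begin{lemma}\label{lem:sort}
Let an array with $H$ slots per PE be cut into segments of $n\ge2$ consecutive slots, where $H$ and $n$ are powers of two.
\begin{itemize}
\item[(i)] All segments can be sorted with time and volume $O(H\log n)$.
\item[(ii)] If the whole array contains at most $p/L$ records, they can be sorted in time $O(H+L)$ with volume $O(H)$.
\item[(iii)] If $n\le2^{3s}$, all segments can be sorted by labels of $O(s)$ bits in time $O(H+s)$ with volume $O(H)$.
\item[(iv)] If $H\le n\le H^{O(1)}$, all segments can be sorted with time and volume $O(H)$, plus $O(1)$ local sorts per PE, each of $O(H)$ records from one segment.
\end{itemize}
\end{lemma}

\begin{proof}
The AKS network \cite{AKS} sorts $n$ inputs with $O(\log n)$ levels of disjoint comparators. For (i), perform one exchange per level. For (ii), number the records by a scan and feed them to a network with $\lfloor p/L\rfloor$ inputs. It has $O(p)$ nodes (wire--level pairs), and each PE plays $O(1)$ of them.

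(iii) Form teams of $sn$ consecutive PEs. A team holds $sH$ segments. One exchange arranges them in $H$ layers of $s$ segments, so that each PE has one slot of each layer. Consider one layer. Represent each slot by a field of $O(s)$ bits that contains its label and its position in its segment. For each of the $n$ positions, a binary tree concatenates the $s$ fields for this position into a packet. A packet has $O(s^2)=O(L)$ bits, hence $O(1)$ words.

Send the $n$ packets through an AKS network whose comparators act on all $s$ fields separately. Such a comparator needs $O(1)$ word operations: subtract with a guard bit above each field, expand the guard bits to masks, and select (see \cite{AH}). Binary trees then split the output packets. This sorts the fields of all $s$ segments.

The trees and the network form a leveled circuit of depth $O(s)$ with $O(sn)$ nodes of bounded degree, so each PE of the team plays $O(1)$ nodes. Pipelining the $H$ layers takes time $O(H+s)$ and volume $O(H)$. Each slot now knows which record belongs in it, and two exchanges fetch that record.

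(iv) Columnsort \cite{Lei} sorts an $r\times z$ matrix with $z\mid r$ and $r\ge2(z-1)^2$ in four rounds separated by simple fixed permutations. Each round sorts at most $z$ disjoint sets of $r$ fixed positions. Take the power of two $r$ with $2n^{2/3}\le r<4n^{2/3}$ and $z=n/r$. For $n\ge2^{24}$ the conditions hold and $r\le n^{3/4}$. After $O(1)$ levels of recursion the sets therefore fit on single PEs. If $H<2^{24}$, use (i).
\end{proof}

\section{Distributed Memory Job Scheduling}\label{s:jobs}

A \emph{job} is a call of $\mu$ or $\rho$. Its \emph{size} is the length of its description, and its duration is unknown until it has run. Suppose that each PE holds jobs of total size at most $K$, where $K$ is found by a scan. We must balance the work while each PE communicates only $O(K)$ words, however long the jobs take. To do so we move jobs in a few large chunks, and we look for idle PEs only at times when the search is certain to make progress.

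If $K<16^{12}$, every PE runs its own jobs in time $O(\hat w)$. Otherwise let $q\ge16$ be the largest power of two with $q^{12}\le K$.

\paragraph{The expander.}
The Gabber--Galil graph on $\mathbb Z_{\sqrt p}^2$ is the union of eight explicit affine permutations, and its nontrivial normalized eigenvalues have absolute value at most $\lambda=5\sqrt2/8$ \cite{GG}, \cite[Theorem~8.2]{HLW}. Let $\pi_1,\dots,\pi_d$ be all compositions of $\ell=3\log(8q)$ of these permutations, so $d=(8q)^9$. Suppose that no $\pi_r$ maps an element of a set $X$ into a set $Y$. Since $\lambda^6<1/2$, the expander mixing lemma gives $|X||Y|\le\lambda^{2\ell}p^2\le p^2/(8q)$. Hence for such sets
\begin{equation}\label{eq:exp}
|Y|\ge p/4\quad\Longrightarrow\quad|X|\le p/(2q).
\end{equation}

\paragraph{Stages.}
A stage starts with at most $n$ unstarted jobs of total size at most $K$ on each PE. Each PE acts both as an \emph{owner} and as a \emph{worker}. The owner cuts its jobs into at most $q$ chunks of at most $\lceil n/q\rceil$ jobs. It transmits one chunk at a time, and it is \emph{ready} if it has an unassigned chunk and is not transmitting.

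A worker is \emph{occupied} from the moment a chunk is assigned to it until it has received and executed that chunk. An unoccupied worker is \emph{retired} if the chunks assigned to it in this stage have total size at least $8K$, and \emph{free} otherwise. Thus at most $p/8$ workers are ever retired, and no worker receives more than $9K$ words of chunks.

There are two kinds of activity, which never overlap.
\begin{itemize}
\item In a \emph{tick}, which takes $O(1)$ steps, every transmitting owner sends one word. Every occupied worker receives a word or, if it has its whole chunk, executes one instruction of a job.
\item A \emph{sweep} has $d$ rounds. In round $r$, every ready owner $i$ contacts worker $\pi_r(i)$. If that worker is free, it is assigned a chunk. It then counts as occupied and the owner as transmitting.
\end{itemize}
A stage repeats the following \emph{epoch}.
\begin{enumerate}
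\item Count the owners with unassigned chunks. If there are at most $p/q$, leave the loop. Otherwise count the free workers. The epoch is \emph{active} if there are at least $p/2$, and \emph{quiet} if not.
\item Let $t$ be the number of steps since the stage began, and let $\Delta=\lceil t/q\rceil$. Run $8q$ intervals of $\Delta$ ticks each. If the epoch is active, perform a sweep before every interval.
\item Complete the transmissions and the individual jobs that are under way, and perform a barrier.
\end{enumerate}
When the loop is left, at most $p$ chunks are unassigned. We number them by a scan and send them to distinct PEs. Each PE now has at most one such chunk and the unstarted rest of the chunk it was working on. So the next stage can start with $2\lceil n/q\rceil$ in place of $n$ and $2K$ in place of $K$. We keep $q$ fixed. Once $n\le2$, every PE runs its remaining jobs.

\begin{theorem}\label{thm:jobs}
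Suppose that each PE holds jobs of total size at most $K$, and that the jobs take time at most $w$ in total and at most $\hat w$ each. They can be executed deterministically in time $O(w/p+\hat w+K+L)$ with volume $O(K)$. Each PE executes jobs of total size $O(K)$.
\end{theorem}

\begin{proof}
Initially $n\le K<(2q)^{12}\le q^{15}$, and $2\lceil n/q\rceil\le\max\{2,n/\sqrt q\}$. Hence there are at most 30 stages, and it suffices to analyze one.

During a sweep no owner becomes ready and no worker becomes free. So after a sweep no $\pi_r$ maps a ready owner to a free worker, and \eqref{eq:exp} gives:
\begin{itemize}
\item[($*$)] If at least $p/4$ workers are free after a sweep, at most $p/(2q)$ owners are ready.
\end{itemize}

\emph{Volume.} No transmission is under way at the start of an epoch. In a quiet epoch at least $3p/8$ workers are therefore occupied with chunks that they have fully received, and each of them completes a job. There are at most $pK$ jobs, so there are at most $8K/3$ quiet epochs. Each costs volume $O(1)$.

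An active epoch starts with more than $p/q$ ready owners and at least $p/2$ free workers. If fewer than $p/4$ workers are free after its first sweep, that sweep has assigned at least $p/4$ chunks. Otherwise it has assigned at least $p/(2q)$ chunks, by ($*$). There are at most $pq$ chunks, so there are at most $2q^2$ active epochs. All their sweeps cost volume $O(q^3d)=O(q^{12})=O(K)$. Moving the chunks costs $O(K)$ as well.

\emph{Time.} Let $\tau=w/p+K$. In total, workers are occupied for at most $p\tau$ ticks. The sweeps of one epoch take time $O(qd\ell)=O(K)$, so an epoch takes time $O(t+K+\hat w+L)$. Call it \emph{long} if $t\ge\tau$. The first long epoch, if there is one, starts at time $O(\tau+\hat w+L)$. It remains to show that at most two epochs are long.

A long quiet epoch has at least $8\tau$ ticks and assigns no chunks. So at most $p/8$ workers are still occupied at its end, at least $3p/4$ are free, and the next epoch is not quiet.

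Now consider a long active epoch, in which $\Delta\ge\tau/q$. Call an interval \emph{crowded} if fewer than $p/4$ workers are free after its sweep. More than $p/2$ workers are then occupied. Each of them either stays occupied for all $\Delta$ ticks or finishes a chunk. Over all workers and intervals, the first case occurs at most $p\tau/\Delta\le pq$ times and the second at most $pq$ times. Hence at most $4q$ intervals are crowded, and the number $u$ of other intervals is at least $4q$.

Take an owner that still has an unassigned chunk at the end of the epoch. After each sweep it is ready or transmitting. If it is transmitting, it either transmits for the whole interval or finishes a transmission. This happens at most $K/\Delta+q\le2q$ times. So it is ready after the sweeps of at least $u-2q\ge u/2$ uncrowded intervals. By ($*$), the number of such owners is at most
\[ \frac{u\cdot p/(2q)}{u/2}=\frac pq , \]
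and the loop is left at the next count.
\end{proof}

\section{Shuffling}\label{s:shuffle}

Suppose that every PE holds $O(k)$ words of $B$, and that $B$ is not empty. Let $K=O(k)$ be the largest number of pairs on a PE, rounded up to a power of two. Let $M\le\hat m$ be the largest number of pairs with the same key. The PEs know $K$ but not $M$.

We represent a pair $(x,v)$ by a record that holds its address, the lengths $|x|$ and $|v|$, and a \emph{fingerprint}, namely a hash value of $x$ with $(c+2)\log(pK)$ bits. \emph{Grouping} means arranging the records in an array without gaps, at most $K$ per PE, so that equal fingerprints are consecutive. Gaps can always be closed by a scan and an exchange, and we leave this last step implicit.

It does not suffice to send each record to a PE determined by its key, as the counting step in \cite[Section~6]{San} does. Records with equal keys are not independent balls. If each of $p$ keys is emitted by $k$ different PEs, some PE is likely to receive $\Omega(k\log p/\log\log p)$ records. We hash to sets of PEs instead. Divide the PEs into \emph{blocks} of $g$ consecutive PEs. The first $\log(p/g)$ bits of a fingerprint specify its \emph{target block}.

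\subsection{Random Spreading}

The first algorithm works for all $K$ and $M$. It sends each record to an independent, uniformly random PE of its target block and then sorts each block by fingerprint.

\begin{lemma}\label{lem:spread}
Let $K'=K+M/L$. Grouping is possible in time $O(K'+L)$ with volume $O\bigl(K'+L/\log(2+L/K')\bigr)$, whp and in expectation.
\end{lemma}

\begin{proof}
The number of records with a given target block has mean at most $gK$, and each key contributes at most $M$ to it. By \eqref{eq:ch}, it exceeds $4gK'$ with probability at most $(e/4)^{4g/L}=p^{-\omega(1)}$. Suppose that this happens for no block. Then the load of a PE is binomial with mean at most $4K'$.

Put $y=L/K'$ and $z=\gamma K'(1+y/\log(2+y))$. Since $1+y/\log(2+y)=\Omega(\sqrt{2+y})$, a large constant $\gamma$ ensures $4eK'/z\le(2+y)^{-1/2}$. By \eqref{eq:ch}, a PE receives $z$ or more records with probability at most $(2+y)^{-z/2}\le2^{-\gamma L/2}$.

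Let $H$ be the smallest power of two that is at least $K$, $\sqrt L$ and the maximum load. Then $H=O(z)$ whp. A block is a segment of $gH\le2H^7$ slots, so Lemma~\ref{lem:sort}(iv) applies.

It remains to do the local sorts in linear time. Define the \emph{cell} of a fingerprint by its first $\log(pK)$ bits. There are at most $pK$ keys. By \eqref{eq:ch}, with probability $1-(pK)^{-c}$ every cell contains $O(\log(pK))=O(W)$ distinct fingerprints. Only $gK\le2H^7$ cells belong to one block, so radix sort orders $O(H)$ of its records by cell in time $O(H)$. Within each cell, insert the distinct fingerprints into the deterministic structure of P\u{a}tra\c{s}cu and Thorup \cite{PT}, which supports insertion, membership and rank on $n$ integers in time $O(1+\log n/\log W)$. Then bucket the records by rank. This takes constant time per record.

In the exceptional events we still have $H=O(pK)$, and a local sort slows down by a factor of at most $O(\log(pK))$. For $c\ge3$ these events do not affect the expected bounds.
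\end{proof}

\subsection{Routing Along a Butterfly}

For very small $K$, the random fluctuations of the loads dominate Lemma~\ref{lem:spread}. We avoid them by computing a private slot for each record before it moves. Packing allows us to do this for $s$ bits of the fingerprint at a time.

Let $K\le\sqrt L$. Give each PE $4K$ slots, and cut the array into \emph{buckets} of $n=2^{3s}$ slots. Initially a bucket contains at most $n/4$ records. There are $2^u$ buckets, with $u\le L$. Write bucket numbers as $r\le s$ digits of lengths $s_1,\dots,s_r\le s$. Cut the first $u$ bits of each fingerprint into digits in the same way.

Consider a record that starts in bucket $(o_1,\dots,o_r)$ and has fingerprint digits $f_1,\dots,f_r$. Pass $i$ moves it
\[ \text{from }(f_1,\dots,f_{i-1},o_i,o_{i+1},\dots,o_r)\quad\text{to }(f_1,\dots,f_{i-1},f_i,o_{i+1},\dots,o_r). \]
For this pass, each bucket is divided into $2^{s_i}$ equal parts, and the record goes to part $o_i$. Its slot there is its rank among the records of its old bucket that have digit $f_i$. Thus no two records are sent to the same slot. If the rank is too large for the part, the record is not sent and the attempt \emph{fails}. After pass $r$ we sort each bucket by fingerprint. A final scan announces any failure.

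\begin{lemma}\label{lem:fly}
For $K\le\sqrt L$, this algorithm always takes time $O(L)$ and volume $O(K\sqrt L)$. It groups the records or reports failure. If $M\le L$, it succeeds whp.
\end{lemma}

\begin{proof}
The ranks in pass $i$ are obtained by sorting each bucket by $f_i$ with Lemma~\ref{lem:sort}(iii), followed by a scan within the bucket. So a pass takes time $O(K+s)$ and volume $O(K)$. There are at most $s$ passes. The final sort costs $O(Ks)$ by Lemma~\ref{lem:sort}(i).

Fix a part in pass $i$. It has $z=n/2^{s_i}\ge2^{2s}$ slots. Let $b=s_1+\dots+s_{i-1}$. A record bound for this part has prescribed digits $o_i,\dots,o_r$, which leaves at most $2^bn/4$ candidates. It also has $b+s_i$ prescribed fingerprint bits. So the expected number of such records is at most $z/4$. If $M\le L$, then \eqref{eq:ch} bounds the probability of an overflow by $(e/4)^{2^{2s}/L}=p^{-\omega(1)}$. There are only $p^{O(1)}$ parts over all passes.
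\end{proof}

\subsection{Discarding Messages}

If an overloaded PE may discard records, they have to be sent again. An unlucky PE would then send too much, so we pass the retries to changing sets of PEs.

Let $K\le L$ and $R=\log(4K)+\lceil\log L\rceil$. For $0\le j\le R$ put
\[ n_j=4gK/2^j,\qquad a_j=\min\{g,n_j\},\qquad b_j=n_j/a_j . \]
Note that $L^2/2\le n_R\le g/L$. In round $j$, each block has $a_j$ \emph{active} PEs. These are all its PEs if $n_j\ge g$, and those with local numbers in $[n_j,2n_j)$ otherwise. For any PE, the sum of $b_j$ over its active rounds is at most $8K$.

Initially all records are \emph{pending}. At the start of round $j$, only active PEs hold pending records, at most $b_j$ each. Round $j<R$ consists of three phases, which are separated by the clock.
\begin{enumerate}
\item A copy of each pending record is sent to an independent, uniformly random active PE of its target block.
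\item Each active PE reads and keeps up to $16b_j$ records and discards the rest. It then acknowledges those it has kept, which cease to be pending.
\item The active PEs of each block number their pending records by a scan. They hand them to the PEs of the block that are active in round $j+1$, at most $b_{j+1}$ to each. If there are more than $n_{j+1}$, the surplus is dropped and the attempt fails.
\end{enumerate}
After these rounds, at most $(p/g)n_R\le p/L$ records are pending. We sort them by target block with Lemma~\ref{lem:sort}(ii) and rank those with equal targets by a scan. The record of rank $i$ goes to PE $i$ of its target block. The attempt fails if there is no such PE.

Now all records are in their target blocks, with $O(K)$ on each PE. The \emph{label} of a record consists of the $s$ fingerprint bits that follow the block number. We sort each block by label with Lemma~\ref{lem:sort}(iii). Scans identify the runs of equal labels that contain different fingerprints. We remove the records of these runs, sort them by fingerprint with Lemma~\ref{lem:sort}(ii), and append them to the array. The attempt fails if there are more than $p/L$ of them.

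\begin{lemma}\label{lem:discard}
For $K\le L$, this algorithm always takes time $O(L)$ and accepted volume $O(K)$. It groups the records or reports failure. If $M\le L$, it succeeds whp.
\end{lemma}

\begin{proof}
Round $j$ takes time $O(b_j+\log g)$, and a PE sends and reads $O(b_j)$ words if it is active in round $j$ or $j+1$, and none otherwise. Since $b_j\le2b_{j+1}$, all rounds together cost accepted volume $O(K)$ and time $O(K+R\log g)=O(L)$. The remaining steps are within these bounds by Lemma~\ref{lem:sort}; part (iii) applies because a block has $O(gK)=O(L^4)$ slots.

Let $M\le L$. We claim that whp, at the start of every round $j$, each block holds at most $n_j$ pending records and is the target of at most $n_j$. For $j=0$ this follows from \eqref{eq:ch}, as in Lemma~\ref{lem:spread}. Assume it for $j$. Let $X$ be the set of pending records held by a fixed block, or the set of those with a fixed target.

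Reveal the choices of the records outside $X$, and then those of $X$ one by one. Call a record of $X$ \emph{unlucky} if its PE has already been chosen at least $16b_j$ times. At most $n_j/(16b_j)=a_j/16$ PEs of its target block are in this state. So it is unlucky with conditional probability at most $1/16$.

Suppose that a PE is chosen by $x$ records of $X$ and $y$ others. Whatever the order of its mailbox, it discards at most $\min\{x,\max\{0,x+y-16b_j\}\}$ records of $X$. This is exactly the number of unlucky records at this PE. Thus the number of records of $X$ that stay pending is dominated by a binomial variable with mean $n_j/16$. By \eqref{eq:ch}, it exceeds $n_{j+1}=n_j/2$ with probability at most $(e/8)^{n_j/2}=p^{-\omega(1)}$. The claim follows. As $n_R\le g$, whp all records reach their target blocks.

Finally, reveal the fingerprints of the at most $pK$ keys one by one. A key \emph{collides} if an earlier key has the same target block and label. This has conditional probability at most $gK/2^s$. The number of collisions is therefore dominated by a binomial variable with mean $pgK^2/2^s\le p/(8L^2)$, and whp it is at most $p/(2L^2)$. A run with $i\ge2$ keys accounts for $i-1\ge i/2$ collisions. So the removed runs contain at most $p/L^2$ keys, and hence at most $p/L$ records.
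\end{proof}

\subsection{Deterministic Grouping}

For large inputs, the naming technique of Karp, Miller and Rosenberg \cite{KMR} can replace hashing.

\begin{lemma}\label{lem:det}
Under the assumptions of Theorem~\ref{thm:main}(c), collision-free fingerprints can be computed and grouped deterministically with time and volume $O(k)$.
\end{lemma}

\begin{proof}
Let $\kappa=O(k)$ be the largest number of words of $B$ on a PE. Let $U$ be the maximum of $p\kappa$ and all key words. Then $U\le m^{O(1)}$, while $k\ge m^{\varepsilon/(1+\varepsilon)}$. So for a small constant $\delta>0$ we can choose a power of two $r=\Theta(U^\delta)$ with $r=O(\sqrt k)$.

Suppose that each PE holds $H\ge r$ records, to be sorted by $O(1)$ integers of magnitude $O(U)$. We have $pH\le H^{O(1)}$, and local radix sort takes time $O(H)$. By Lemma~\ref{lem:sort}(iv), a global sort has time and volume $O(H)$.

Prefix each key with its length, and pad it with zeros until its length is a power of two. In round $j=1,2,\dots$, cut all strings of length greater than one into pairs of symbols and sort these pairs globally. Name each pair by the position of the first equal pair, using a scan, and send the names back. Replacing pairs by names halves the strings and preserves equality and inequality among them. A key whose string shrinks to a single symbol $z$ in round $j$ gets the fingerprint $(j,z)$.

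In round $j$ each PE has $O(\kappa/2^j)$ pairs, so the round costs $O(\kappa/2^j+r+L)$. There are $O(\log m)$ rounds, for a total of $O(\kappa+(r+L)\log m)=O(k)$. One more sort groups the records.
\end{proof}

\subsection{Delivering the Data}

After grouping we check the fingerprints. Each record that has the same fingerprint as its predecessor compares the two key lengths. If they agree, it asks the PE holding its pair to send the key to the PE holding the predecessor's pair, where the keys are compared. Each stored key is sent at most once and is matched with at most one incoming key of the same length. So the check has volume $O(k)$. If it finds a mismatch, we start again with a new hash function.

Otherwise the runs of equal fingerprints correspond to the elements of $C$. Give the first record of a run the size $|x|+|v|+O(1)$ and every other record the size $|v|+O(1)$, where the constants allow for length fields. Thus a run has size $O(\hat m)$, and the total size $S$ is $O(m)$. Compute the prefix sums of the sizes. A run that starts at offset $o$ is assigned to PE $\lfloor po/S\rfloor$. Each record reports this PE and its own offset to the holder of its pair. The holder then sends the value, and for a first record also the key, with each word tagged by its offset.

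\begin{lemma}\label{lem:shuffle}
If every PE holds $O(k)$ words of $B$, shuffling is possible in time $O(k+L)$ with any one of the guarantees (a), (b), (c) of Theorem~\ref{thm:main}. Afterwards every PE holds $O(k)$ words of $C$.
\end{lemma}

\begin{proof}
Each PE is assigned runs of total size at most $S/p+O(\hat m)=O(k)$. So checking and delivering take time $O(k+L)$ and volume $O(k)$. Two different keys have the same fingerprint with probability at most $(pK)^{-c}$ in total. Restarts therefore affect neither the whp bounds nor the expected bounds. It remains to choose a grouping algorithm. For (c) we use Lemma~\ref{lem:det}.

For (a), let $f(x)=x+\min\{x\sqrt L,\,L/\log(2+L/x)\}$. This function is increasing and satisfies $f(2x)\le2f(x)$, so $f(K)=O(f(k))$. If $K\sqrt L\le L/\log(2+L/K)$, then $K\le\sqrt L$, and we try Lemma~\ref{lem:fly}. If this inequality is false or the attempt fails, we use Lemma~\ref{lem:spread} with fresh fingerprints. If $M\le L$, then $K'\le2K$, and the volume is $O(f(K))$ whp and in expectation. If $M>L$, then $k\ge\hat m>L$, and both algorithms together cost $O(K+M+L)=O(k)$.

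For (b), try Lemma~\ref{lem:discard} if $K\le L$. If $K>L$ or the attempt fails, use Lemma~\ref{lem:spread} with fresh fingerprints, at cost $O(k+L)$. If $K>L$ or $M>L$, this cost is $O(k)$. Otherwise it is incurred with probability only $O(p^{-c})$.
\end{proof}

\section{Establishing Postconditions}\label{s:post}

The scheduler may let one PE produce too much output. We correct this with the redundant remapping of \cite[Section~7.1]{San}, to which we add a weight for the input size.

Run the jobs once with Theorem~\ref{thm:jobs}. Keep their descriptions, measure their durations and output sizes, and delete the outputs. Give each job the weight
\[ \frac{\text{its size}}{\text{total size}}+\frac{\text{its duration}}{\text{total duration}}+\frac{\text{its output size}}{\text{total output size}}, \]
omitting the last term if there is no output. Compute prefix sums of the weights, with denominators cleared. Send a job whose predecessors have total weight $y$ to PE $\lfloor py/3\rfloor$, and run it again there.

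\begin{lemma}\label{lem:post}
If every PE holds $O(k)$ words of the inputs of $\mu$ (or $\rho$), all calls can be evaluated deterministically in time $O(w/p+\hat w+L)$ with volume $O(k)$, so that every PE ends with $O(k)$ words of output.
\end{lemma}

\begin{proof}
The first run is within these bounds because $k\le w/p+\hat w$. It leaves jobs of total size $O(k)$ on each PE, which bounds what the PE sends afterwards. Apart from the last one, the jobs sent to a given PE have total weight at most $3/p$. Hence their size and their output size are at most $3m/p$, and their duration is at most $3w/p$. The last job adds at most $\hat m$ and $\hat w$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:post} to $\mu$, shuffle with Lemma~\ref{lem:shuffle}, and apply Lemma~\ref{lem:post} to $\rho$. Each step establishes the precondition of the next. Finally, redistribute the elements of $D$ according to the prefix sums of their sizes. This takes time $O(k+L)$ and volume $O(k)$, and it leaves at most $\sum_{y\in D}|y|/p+\max_{y\in D}|y|$ words on each PE. The optimality in (b) is Proposition~\ref{prop:lb}.
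\end{proof}

\section{Conclusions and Future Work}

Synchronization costs a MapReduce step logarithmic time, but it does not force any PE to communicate logarithmically many words. Mapping, reducing and rebalancing all need only volume $O(m/p+\hat m)$, deterministically and for all parameter values. Grouping equal keys is the only operation for which we use randomness or pay more.

Two questions about grouping remain. When every message is charged to its addressee and $k=o(\log p)$, there is a gap between $\Omega(k)$ and Theorem~\ref{thm:main}(a); for constant $k$ it is a factor of $\sqrt{\log p}$. We also do not know a deterministic algorithm with the same time and volume bounds for $m=p^{1+o(1)}$.

Our results are asymptotic. The AKS network and the expander powers make the constants far too large for implementation, and the algorithms rely on a common clock. Simpler asynchronous versions, and versions that tolerate failures as in \cite{HHMS}, would be of interest.

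\begin{thebibliography}{99}
\bibitem{AKS} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3(1):1--19, 1983.
\bibitem{AH} S.~Albers and T.~Hagerup. Improved parallel integer sorting without concurrent writing. \emph{Information and Computation}, 136(1):25--51, 1997.
\bibitem{NCC} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, and C.~Scheideler. Distributed computation in node-capacitated networks. In \emph{SPAA}, 2019. arXiv:1805.07294.
\bibitem{CV} R.~Cole and U.~Vishkin. Approximate parallel scheduling. Part I: The basic technique with applications to optimal parallel list ranking in logarithmic time. \emph{SIAM J. Comput.}, 17(1):128--142, 1988.
\bibitem{DG} J.~Dean and S.~Ghemawat. MapReduce: Simplified data processing on large clusters. \emph{Commun. ACM}, 51(1):107--113, 2008.
\bibitem{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. Syst. Sci.}, 22(3):407--420, 1981.
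\bibitem{GSZ} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, pages 374--383, 2011.
\bibitem{GSSB} Y.~Gu, J.~Shun, Y.~Sun, and G.~E. Blelloch. A top-down parallel semisort. In \emph{SPAA}, 2015.
\bibitem{HS} Y.~Han and X.~Shen. Parallel integer sorting is more efficient than parallel comparison sorting on exclusive write PRAMs. \emph{SIAM J. Comput.}, 31(6):1852--1878, 2002.
\bibitem{HHMS} D.~Hespe, L.~H\"ubner, C.~Mercatoris, and P.~Sanders. Scalable fault-tolerant MapReduce. arXiv:2411.16255, 2024.
\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.
\bibitem{HM} C.~Hutton and A.~Melrod. High probability work efficient parallel algorithms. arXiv:2603.00898, 2026.
\bibitem{KSV} H.~Karloff, S.~Suri, and S.~Vassilvitskii. A model of computation for MapReduce. In \emph{SODA}, pages 938--948, 2010.
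\bibitem{KMR} R.~M. Karp, R.~E. Miller, and A.~L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. In \emph{STOC}, pages 125--136, 1972.
\bibitem{Lei} T.~Leighton. Tight bounds on the complexity of parallel sorting. \emph{IEEE Trans. Computers}, 34(4):344--354, 1985.
\bibitem{LW} C.~Lenzen and R.~Wattenhofer. Tight bounds for parallel randomized load balancing. In \emph{STOC}, 2011.
\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In \emph{FOCS}, 2014.
\bibitem{San} P.~Sanders. Connecting MapReduce computations to realistic machine models. arXiv:2002.07553, 2020.
\end{thebibliography}

\end{document}
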